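# d-Separation Equivalence of Causal Models with Feedback, in Time Exponential Only in the Confounding that Reaches the Cycles

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how long it takes to decide whether two causal structures entail the same conditional independence relations among the measured variables, when the structures may contain feedback as well as latent variables.

A causal structure is represented by a directed graph, possibly with cycles. Its vertices are observed, latent, or selection variables, and the selection variables are always conditioned on. Two graphs with the same set $O$ of observed variables are **equivalent over** $O$ if they have the same d-separation relations among the members of $O$. For linear structural equation models with independent errors, with or without feedback, d-separation describes exactly the vanishing partial correlations that the graph entails (Spirtes 1995, Koster 1996).

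Spirtes and Verma (1992) called this relation faithful entailment equivalence over $O$. For acyclic graphs without selection variables, they decided it in time $O(m^8+n^5)$, where $m=|O|$ and each graph has at most $n$ vertices. Spirtes and Richardson (1997) added selection variables. Later algorithms for the acyclic case are due to Ali, Richardson and Spirtes (2009), Hu and Evans (2020), Claassen and Bucur (2022), and Wienöbst, Bannach and Liśkiewicz (2022). The last of these compares maximal ancestral graphs in cubic time.

For cyclic graphs *without* latent variables, Richardson (1996) gave a polynomial algorithm. Claassen and Mooij (2023) gave a faster one and left the extension to latent confounders open. The discovery algorithm of Strobl (2019) allows both cycles and latent variables, but is not guaranteed to identify the equivalence class. Mooij and Claassen (2020) and Yao and Mooij (2025) also allow both, but use σ-separation, which is a different criterion.

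We extend the theorem of Spirtes and Verma to graphs with cycles, latent variables and selection variables. The running time depends on how much confounding reaches the cycles, which we measure in two ways. Exact definitions are in Section 2. Roughly, a *block* is a maximal set of observed variables that are all ancestors of each other, a *feedback block* is a block with at least two members, and a *confounder* is a latent common cause of variables that are not in one block.

- The **cut number** $c$ is the number of confounders and blocks that must be removed to separate the confounders from a connected group of feedback blocks.
- The **knot number** $r$ counts only confounders that act directly on distinct, ancestrally unrelated feedback blocks.

If there are $\ell$ latent variables, then $r\le c\le\ell$. For graphs with at most $n$ vertices and $e$ edges, we prove the following.

1. If both graphs have cut number at most $c$, equivalence over $O$ is decidable in time $O(2^c m^4(n+e))$ (Theorem 2).
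2. If both have knot number at most $r$, it is decidable in time $O(m^{r+3}(n+e))$ (Theorem 3).
3. If one graph has at most $\ell$ latent variables and the other is arbitrary, it is decidable in time $O(m^{\ell+6}(n+e))$ (Theorem 4).
4. Under the Strong Exponential Time Hypothesis, the base 2 in the first bound is optimal, and the exponent in the second is optimal up to an additive constant (Theorem 5).

None of these results restricts the degrees, the number or size of the cycles, or the number of cycles that are confounded with each other. In particular, equivalence is decidable in polynomial time for all directed graphs with $O(\log n)$ latent variables.

The case $c=0$ already contains all acyclic graphs with latent and selection variables, and all cyclic graphs without latent variables. The cut number can also be small when latent variables and cycles are both numerous. Suppose that one latent variable acts on every feedback block, and that all other confounding lies in an acyclic subsystem that affects the feedback blocks through a single observed variable. Then $c\le2$. For two acyclic graphs, the specialized methods cited above remain faster than ours. The improvement is in the class of graphs that can be compared.

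A small example shows why feedback needs a new method. In the graph $a\to x\rightleftarrows g\leftarrow b$, the vertices $a$ and $b$ are d-separated given $\emptyset$ and given $\{x,g\}$, but not given $\{x\}$. With $k$ such loops there are $2^k$ separating sets, so the single separating set that Spirtes and Verma store for each pair says too little.

Our strategy is to start from a *largest* set on which the graphs disagree. Such a set has one of two simple forms. We shrink it to the ancestors of three vertices and some feedback blocks, which leads to the second bound. For the first bound we enlarge it again, to a set determined by four vertices and one binary choice for each member of a minimum cut.

## 2 Preliminary Definitions

The vertices of a directed graph $G$ are partitioned into **observed** vertices $O$, **latent** vertices $L$ and **selection** vertices $S$. Edges join distinct vertices, and both $u\to v$ and $v\to u$ may be present. Every vertex is its own ancestor and descendant. An interior vertex of a path is a **collider** if both neighboring edges of the path point into it. Vertices $x,y\notin Z$ are **d-connected given** $Z$ if some path between them has every collider an ancestor of $Z$ and no other vertex in $Z$. Otherwise they are **d-separated**.

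The **moral graph** of a directed graph is the undirected graph obtained by making each vertex and its parents a clique. The following theorem is due to Lauritzen, Dawid, Larsen and Leimer (1990). For cyclic graphs see Spirtes (1995).

**Theorem 1:** In a directed graph, distinct vertices $x,y\notin Z$ are d-connected given $Z$ if and only if they are joined by a path avoiding $Z$ in the moral graph of the subgraph induced by the ancestors of $\{x,y\}\cup Z$.

For $W\subseteq O$ and distinct $x,y\in O$, write $x\sim_W y$ if $x$ and $y$ are d-connected given $(W\setminus\{x,y\})\cup S$. Graphs $G_1$ and $G_2$ are **equivalent over** $O$ if these relations agree for all $W$, $x$ and $y$. Their latent and selection vertices may differ, and subscripts indicate which graph is meant. By Theorem 1, deleting the edges out of $S$ does not change $\sim_W$. We therefore assume that selection vertices have no children. We also assume $m\ge2$.

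The **closure** $\mathrm{cl}(X)$ of $X\subseteq O$ is the set of observed ancestors of $X\cup S$. The set $X$ is **closed** if $\mathrm{cl}(X)=X$. A **block** is an equivalence class of $O$ under mutual ancestry, and a **feedback block** is a block with at least two vertices. Closed sets are unions of blocks.

A **top block** of $X$ is a block $D$ that meets $X$ and contains no ancestor of $(X\setminus D)\cup S$. Such a block is also a top block of $\mathrm{cl}(X)$, and $\mathrm{cl}(X)\setminus D$ is closed. Any subset of $\mathrm{cl}(X)$ that meets every top block of $X$ has the same closure as $X$.

The next definitions adapt the latent projections and inducing paths of Verma and Pearl (see Verma and Pearl 1990). Let $v\in O\cup S$.

- $\mathrm{Hid}(v)$ is the set of latent vertices that have a directed path to $v$ on which every vertex but $v$ is latent.
- $\mathrm{Fam}(v)$ is the set of observed vertices that are equal to $v$ or are parents of a member of $\{v\}\cup\mathrm{Hid}(v)$.

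For distinct $u,v\in O\cup S$, write $u\leftrightarrow v$ if $\mathrm{Hid}(u)\cap\mathrm{Hid}(v)\ne\emptyset$. A **chain** is a sequence $v_1\leftrightarrow\dots\leftrightarrow v_t$ with $t\ge1$. It is **reduced** if its vertices are distinct and only consecutive ones are related by $\leftrightarrow$. Every chain contains a reduced chain with the same ends. In a reduced chain, the sets $\mathrm{Hid}(v_i)\cap\mathrm{Hid}(v_{i+1})$ are pairwise disjoint.

A chain is a **link** between distinct $x,y\in O$ if $x\in\mathrm{Fam}(v_1)$ and $y\in\mathrm{Fam}(v_t)$. A set $X\subseteq O$ **ties** $x$ and $y$ if some link between them lies in $\mathrm{cl}(X)\cup S$. This depends only on $\mathrm{cl}(X)$, and it remains true when $X$ is enlarged.

A chain is a **lead from $x$ through** $W$ if $x\in\mathrm{Fam}(v_1)$ and its **inner vertices** $v_1,\dots,v_{t-1}$ lie in $W\cup S$. Its **tip** is $v_t$.

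A latent vertex is a **confounder** if it belongs to $\mathrm{Hid}(u)\cap\mathrm{Hid}(v)$ for some distinct $u,v\in O\cup S$ that do not lie in one block. The **clusters** are the classes of the smallest equivalence relation on $O\cup S$ that relates $u$ and $v$ whenever $u\leftrightarrow v$ or they lie in one block.

A **cut** for a cluster $K$ is a pair $(\Lambda,\mathcal B)$, where $\Lambda$ is a set of confounders and $\mathcal B$ is a set of blocks, with the following property: every directed path from a confounder outside $\Lambda$ to a feedback block of $K$ meets a block of $\mathcal B$. Its size is $|\Lambda|+|\mathcal B|$. The **cut number** of $G$ is the least $c$ such that every cluster has a cut of size at most $c$.

A **knot** is a set $\mathcal T$ of feedback blocks such that

(i) they lie in one cluster;

(ii) none of them contains an ancestor of another; and

(iii) there are distinct confounders $h_D$, for $D\in\mathcal T$, with $h_D\in\mathrm{Hid}(v)$ for some $v\in D$.

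The **knot number** of $G$ is the largest size of a knot. A cut for the cluster of a knot must contain $h_D$ or $D$ for each $D$ in the knot. So the knot number is at most the cut number. The cut number is in turn at most the number of latent vertices.

## 3 The Equivalence Algorithms

Both algorithms run a list of tests and report equivalence if all of them pass. A test that fails exhibits a d-separation relation that holds in only one of the graphs.

### 3.1 The Test (Input: $G_1,G_2,p,q,W$; Output: pass or fail)

Here $p$ and $q$ are distinct members of $W\subseteq O$.

A.) In each graph, compute $\{y:p\sim_W y\}$ and $\{y:q\sim_W y\}$.

B.) The test $(p,q,W)$ passes if the two graphs give the same sets.

Step A takes time $O(n+e)$ by the search of Shachter (1998). Put $Z=(W\setminus\{p\})\cup S$. Find the vertices reachable from $p$ by walks whose colliders are in $Z$ and whose other interior vertices are not.

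This search remains correct when there are cycles. A d-connecting path to $y$ yields such a walk if we make a detour from each collider to a nearest descendant in $Z\setminus\{y\}$ and back, and stop on first reaching $y$. Conversely, stop such a walk on first reaching $y$ and delete its colliders. What remains is a walk avoiding $Z\setminus\{y\}$ in the moral graph of Theorem 1.

### 3.2 The Cut Algorithm (Input: $G_1,G_2,O$; Output: equivalent or not)

Carry out the following steps for $G=G_1$ and for $G=G_2$. All graphical notions refer to $G$, while each test compares the two graphs.

A.) Find a minimum cut for each cluster that meets $O$.

B.) For all $p,q,w,y\in O$ with $p\ne q$, let $K$ be the cluster of $y$ and let $(\Lambda,\mathcal B)$ be its cut. For every $\mathcal A\subseteq\mathcal B$ and every $H\subseteq\Lambda$:

1. Let $B=\mathrm{cl}(\{p,q,w\}\cup\bigcup\mathcal A)$.
2. Let $F$ be the union of the feedback blocks of $K$ that have no ancestor in a block of $\mathcal B\setminus\mathcal A$. Let $N=\mathrm{cl}(B\cup F)$.
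3. Call a chain $v_1,\dots,v_t$ a **bridge** if $\mathrm{Fam}(v_1)\cup\mathrm{Hid}(v_1)$ meets $\{p\}\cup H$ and $\mathrm{Fam}(v_t)\cup\mathrm{Hid}(v_t)$ meets $\{q\}\cup(\Lambda\setminus H)$. Obtain $M$ from $N$ by deleting all descendants of those blocks in $N\setminus B$ that contain a bridge.
4. Run the test $(p,q,M)$.
5. Obtain $M'$ from $M$ by deleting the descendants of $y$. If $p,q\in M'$, run the test $(p,q,M')$.

#### 3.2.1 Step A

With $O(m)$ graph searches we find the blocks and their ancestral relations, the sets $\mathrm{Hid}(v)$ for $v\in O$ and the confounders in them, and the relation $\leftrightarrow$ on $O$. To find the clusters, discard the latent vertices that have no descendant in $O\cup S$. Then keep only the edges out of latent vertices, contract the blocks, and take connected components.

A minimum cut for $K$ comes from a maximum flow. Contract each block of $G$ to a node of capacity one. Join a source to each confounder found above by an arc of capacity one, and join the feedback blocks of $K$ to a sink. All other capacities are infinite. The flow has value at most $m$, and at most $m$ clusters meet $O$. So Step A takes time $O(m^2(n+e))$.

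#### 3.2.2 Step B

Divide each block in advance into its connected components under $\leftrightarrow$ restricted to that block. Two forward searches through latent vertices mark the possible first and last vertices of a bridge. A block contains a bridge exactly when one of its components carries both marks. So each of the at most $2^cm^4$ iterations takes time $O(n+e)$.

### 3.3 The Closure Algorithm (Input: $G_1,G_2,O,k$; Output: equivalent or not)

A.) For all distinct $p,q\in O$ and all $X\subseteq O$ with $p,q\in X$ and $|X|\le k$, run the tests $(p,q,\mathrm{cl}_1(X))$ and $(p,q,\mathrm{cl}_2(X))$.

This takes time $O(m^k(n+e))$. We will show that $k=r+3$ suffices, where $r$ is the larger knot number.

The value of $r$ need not be supplied. Subsets of knots are knots, so the knots can be listed by adding one block at a time. Each attempted addition requires one augmenting-path search for condition (iii), which takes time $O(mn)$. Hence $r$ can be found in time $O(m^{r+2}(n+e))$.

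## Appendix: The Correctness and Complexity of the Equivalence Algorithms

Lemmas 1, 2, 5 and 8 concern a single graph. Definitions and lemmas about $G_1$ and $G_2$ also apply with the two graphs exchanged.

**Lemma 1:** Let $x,y$ be distinct members of $W\subseteq O$. Then $x\sim_W y$ if and only if there is a sequence from $x$ to $y$ whose intermediate terms lie in $\mathrm{cl}(W)\setminus W$ and whose consecutive terms are tied by $W$.

Proof. Let $\Gamma$ be the moral graph on the ancestors of $W\cup S$. For $v\in\mathrm{cl}(W)\cup S$, put $Q(v)=\mathrm{Fam}(v)\cup\mathrm{Hid}(v)$.

The vertex $v$ and its parents form a clique in $\Gamma$. Every other member of $Q(v)$ has a directed path through latent vertices to a latent parent of $v$. So any two members of $Q(v)$ are joined in $\Gamma$ by a path with latent interior. Concatenating along a link, we see that the same is true of any two vertices tied by $W$.

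Conversely, an edge of $\Gamma$ that avoids $S$ lies in the clique formed by some vertex $u$ and its parents. Both its ends then belong to $Q(v)$, where $v$ is the first nonlatent vertex on a directed path from $u$ to $W\cup S$. Along a path with latent interior between two observed vertices, the vertices $v$ obtained from successive edges are equal or related by $\leftrightarrow$. They give a link.

Thus $W$ ties two vertices of $\mathrm{cl}(W)$ exactly when $\Gamma$ has a path between them with latent interior. Now apply Theorem 1 and split a path at its observed vertices. Q.E.D.

**Lemma 2:**

(i) If $W$ ties $x,y\in W$, then $x\sim_W y$. The converse holds if $W$ is closed.

(ii) Let $x,y\in W$ be distinct and let $z\in\mathrm{cl}(W)\setminus W$. If $x\sim_W z$ and $y\sim_W z$, then $x\sim_W y$.

(iii) If $\{v\}$ is a top block of $X$, and $X$ ties $v$ to each of two distinct vertices $x$ and $y$, then $X$ ties $x$ and $y$.

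(iv) Let $W$ be closed, $x\in W$ and $v\in O\setminus W$. Suppose that $W\cup\{v\}$ ties $x$ and $v$, as it does when $x$ has a lead through $W$ with tip $v$. Then every observed descendant $z$ of $v$ satisfies $z\notin W$ and $x\sim_W z$.

Proof. Part (i) is immediate from Lemma 1. For (ii), apply Lemma 1 to $W\cup\{z\}$, which has the same closure as $W$, and join the two sequences.

In (iii), $v$ is an ancestor of no other vertex of $\mathrm{cl}(X)\cup S$. Both links therefore end at $v$ itself, and they can be joined there.

In (iv), a directed path from $v$ to $z$ avoids $W\cup S$, because $W$ is closed. Successive observed vertices $u,u'$ on it satisfy $u\in\mathrm{Fam}(u')$, so $W\cup\{z\}$ ties them. This set also ties $x$ and $v$. Apply Lemma 1 to it. Q.E.D.

Suppose that $W$ is closed in $G_1$, and that $p,q\in W$ are distinct and not tied by $W$ in $G_1$. We call $(p,q,W)$ an **obstruction in** $G_1$ in either of two cases.

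- It is of the **first kind** if $W$ ties $p$ and $q$ in $G_2$.
- It is of the **second kind, with block** $C$, if $C$ is a block of $G_1$ disjoint from $W$, both $p$ and $q$ have leads in $G_1$ through $W$ with tips in $C$, and some $G_1$-descendant $z$ of $C$ lies in $\mathrm{cl}_2(W)$.

The **support** of a link between $a$ and $b$ consists of $a$, $b$ and the observed vertices of the link. A link of $G_2$ between $a$ and $b$ is **loose** if its support does not tie $a$ and $b$ in $G_1$.

**Lemma 3:** If $(p,q,W)$ is an obstruction in $G_1$, then the test $(p,q,W)$ fails.

Proof. By Lemma 2(i), $p\not\sim_W q$ in $G_1$. For the first kind, $p\sim_W q$ in $G_2$.

For the second kind, Lemma 2(iv) gives $z\notin W$, and $p\sim_W z$ and $q\sim_W z$ in $G_1$. If the test passed, these two relations and $p\not\sim_W q$ would hold in $G_2$. This contradicts Lemma 2(ii). Q.E.D.

**Lemma 4:** If $G_1$ and $G_2$ are not equivalent over $O$, then one of them has an obstruction of the second kind or a loose link.

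Proof. Choose $W$ as large as possible such that, for some $a,b\in W$, the relation $a\sim_W b$ holds in exactly one graph. Say it holds in $G_2$.

Let $W'\supsetneq W$ be closed in $G_1$. Take the sequence of Lemma 1 for $a\sim_W b$ in $G_2$, without repetitions, and keep only its terms in $W'$. By Lemma 1, consecutive remaining terms are related by $\sim_{W'}$ in $G_2$. By the choice of $W$, they are so related in $G_1$. Lemma 2(i) now gives:

(†) There is a sequence from $a$ to $b$, with intermediate terms in $W'\setminus W$, whose consecutive terms are tied by $W'$ in $G_1$.

If $W$ were not closed in $G_1$, then (†) for $W'=\mathrm{cl}_1(W)$ would give $a\sim_W b$ in $G_1$, by Lemma 1. So $W$ is closed in $G_1$, and it does not tie $a$ and $b$ there.

Let $C$ be any block of $G_1$, disjoint from $W$, such that $W\cup C$ is closed in $G_1$. By (†), $G_1$ has a link within $W\cup C\cup S_1$ from $a$ to $b$ or to a member of $C$. This link contains a vertex of $C$. In the first case this is because $W$ does not tie $a$ and $b$. In the second, its last vertex is a descendant of $C$ and so lies outside $W\cup S_1$. Stopping at the first vertex in $C$ gives a lead from $a$ through $W$ with tip in $C$. The same argument applies to $b$.

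Every vertex of $O\setminus W$ is a $G_1$-descendant of such a block $C$. So if $W$ is not closed in $G_2$, then $(a,b,W)$ is an obstruction of the second kind. If $W$ is closed in $G_2$, Lemma 2(i) gives a link of $G_2$ between $a$ and $b$ with support in $W$. This link is loose. Q.E.D.

**Lemma 5:** Let $U$ be closed, let $w\in U$, and let $C$ be a block that is disjoint from $U$ or contains $w$. Suppose that distinct $a,b\in U\setminus C$ are not tied by $U$, and have leads through $U$ with tips in $C$. Then there are distinct $p,q\in U\setminus C$ and a set $R\subseteq U\setminus C$ such that, with $X=\{p,q,w\}\cup R$:

(i) $R$ consists of one vertex from each block of a knot in the cluster of $C$;

(ii) $X$ does not tie $p$ and $q$; and

(iii) $p$ and $q$ have leads through $\mathrm{cl}(X)$ with the same tips as the given leads.

Proof. We may assume that the leads $v_1,\dots,v_s$ from $a$ and $u_1,\dots,u_t$ from $b$ are reduced. Put $v_0=a$ and $u_0=b$. For $0\le i<s$ and $0\le j<t$, let
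$$Y(i,j)=O\cap\{w,\ v_i,\dots,v_{s-1},\ u_j,\dots,u_{t-1}\}\subseteq U.$$
Call $(i,j)$ *good* if $v_i$ and $u_j$ are distinct members of $U\setminus C$ that $Y(i,j)$ does not tie. The pair $(0,0)$ is good. Take a good pair with $i+j$ largest, and put $p=v_i$, $q=u_j$ and $Y=Y(i,j)$. The chain $v_{\max(i,1)},\dots,v_s$ is a lead from $p$ through $\mathrm{cl}(Y)$, and similarly for $q$.

Let $\mathcal T$ be the set of top blocks of $Y$ that contain none of $p,q,w$. Let $R$ consist of one vertex from each. Then $\mathrm{cl}(X)=\mathrm{cl}(Y)$, which proves (ii) and (iii).

Each $D\in\mathcal T$ lies in $U$ and omits $w$, so $D\ne C$. It contains some $v_g$ with $i<g<s$ or some $u_g$ with $j<g<t$, so it lies in the cluster of $C$. No top block contains an ancestor of another.

Suppose that $D\in\mathcal T$ has a single vertex, say $v_g$. Then $v_g\in U\setminus C$ and $v_g\ne q$. Since $(g,j)$ is not good, $Y(g,j)\subseteq Y$ ties $v_g$ and $q$. The lead from $p$, stopped at $v_g$, shows that $Y$ ties $p$ and $v_g$. By Lemma 2(iii), $Y$ ties $p$ and $q$, a contradiction. So $\mathcal T$ consists of feedback blocks.

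For each $D\in\mathcal T$, choose one of the two leads that meets $D$, and take its last vertex in $D$, say $v_g$. This is an inner vertex, because the tip is in $C$. Choose $h_D\in\mathrm{Hid}(v_g)\cap\mathrm{Hid}(v_{g+1})$. It is a confounder, because $v_{g+1}\notin D$.

Confounders chosen on the same lead are distinct, because the lead is reduced. If one confounder were chosen on both leads, an inner vertex of one would be related by $\leftrightarrow$ to an inner vertex of the other. Then $U$ would tie $a$ and $b$. Hence $\mathcal T$ is a knot. Q.E.D.

**Lemma 6:** Suppose that $G_1$ has an obstruction of the second kind with block $C$. Then it has one with the same block and of the form $(p,q,\mathrm{cl}_1(\{p,q,w\}\cup R))$, where $R$ consists of one vertex from each block of a knot in the cluster of $C$.

Proof. Let $(a,b,U)$ be the obstruction, and let $z\in\mathrm{cl}_2(U)$ be the descendant of $C$. Choose $w\in U$ with $z\in\mathrm{cl}_2(\{w\})$, and apply Lemma 5 in $G_1$. The resulting set $\mathrm{cl}_1(X)$ contains $w$ and lies in $U$. So it is disjoint from $C$, and its closure in $G_2$ contains $z$. Q.E.D.

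The next lemma takes a minimal link, in the spirit of the minimal collider paths of Zhao, Zheng and Liu (2005).

**Lemma 7:** Suppose that $G_2$ has a loose link. Choose one with smallest support $Y$ and, subject to that, with fewest vertices. Let it be between $a$ and $b$. Let $C_1,\dots,C_k$ be the top blocks of $Y$ in $G_1$ that contain neither $a$ nor $b$, and choose $z_j\in C_j\cap Y$. Then:

(i) the link is reduced, and in $G_1$ the set $Y$ ties each $z_j$ to $a$ and to $b$;

(ii) $C_1,\dots,C_k$ are feedback blocks in one cluster of $G_1$; and

(iii) $(a,b,\mathrm{cl}_1(\{a,b,z_1,\dots,z_k\}))$ is an obstruction of the first kind in $G_1$.

Proof. Any link between $a$ and $b$ with support in $Y$ is loose. So the chosen link is reduced, $a$ can occur only as its first vertex, and $b$ only as its last.

Each $z_j$ lies on the link. The segment ending at $z_j$ is a link between $a$ and $z_j$ whose support omits $b$. It is not loose, so $Y$ ties $a$ and $z_j$ in $G_1$. Likewise, $Y$ ties $z_j$ to $b$ and to every other $z_i$ in $G_1$. This proves (i).

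Since $Y$ does not tie $a$ and $b$ in $G_1$, Lemma 2(iii) shows that each $C_j$ is a feedback block. A link of $G_1$ between $z_i$ and $z_j$ within $\mathrm{cl}_1(Y)\cup S_1$ begins at a descendant of $z_i$ and ends at a descendant of $z_j$. As $C_i$ and $C_j$ are top blocks, it begins in $C_i$ and ends in $C_j$. This proves (ii).

The closed set in (iii) equals $\mathrm{cl}_1(Y)$. It contains $Y$, so it ties $a$ and $b$ in $G_2$. It does not tie them in $G_1$. Q.E.D.

**Lemma 8:** Let $K$ be the cluster of $y\in O$, and let $R$ be a set of vertices in feedback blocks of $K$. Suppose that $W=\mathrm{cl}(\{p,q,w\}\cup R)$ does not tie the distinct vertices $p$ and $q$. Then for some $\mathcal A$ and $H$, the set $M$ in the Cut Algorithm is closed, contains $W$, and does not tie $p$ and $q$.

Proof. Let $\mathcal A$ consist of the blocks of $\mathcal B$ that lie in $W$. Since $W$ is closed, no vertex of $R$ has an ancestor in a block of $\mathcal B\setminus\mathcal A$. Therefore $B\subseteq W\subseteq N$.

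A vertex $v\in N\setminus B$ has a directed path to $F$. This path meets no block of $\mathcal A$, since $v\notin B$. It meets no block of $\mathcal B\setminus\mathcal A$, by the definition of $F$. Every member of $\mathrm{Hid}(v)$ therefore has a directed path to $F$ that avoids the blocks of $\mathcal B$. By the definition of a cut:

(‡) If $v\in N\setminus B$, then every confounder in $\mathrm{Hid}(v)$ belongs to $\Lambda$.

Let $P$ be the set of vertices on chains within $W\cup S$ whose first vertex $v_1$ has $p\in\mathrm{Fam}(v_1)$. Put
$$H=\Lambda\cap\bigcup_{v\in P}\mathrm{Hid}(v).$$
The first vertex of a bridge within $W\cup S$ would belong to $P$, and hence so would its last vertex $v_t$. But then $q\notin\mathrm{Fam}(v_t)$, because $W$ does not tie $p$ and $q$, and also $\mathrm{Hid}(v_t)\cap\Lambda\subseteq H$. So $W\cup S$ contains no bridge.

It follows that the blocks whose descendants are deleted in Step B3 lie outside $W$. Since $W$ is closed, none of its vertices is deleted. Thus $W\subseteq M$, and $M$ is closed.

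Suppose that $M\cup S$ contains a bridge, and take a shortest one, $v_1,\dots,v_t$. Let $h\in\mathrm{Hid}(v_g)\cap\mathrm{Hid}(v_{g+1})$. If $h\in H$, then $v_{g+1},\dots,v_t$ is a shorter bridge. If $h\in\Lambda\setminus H$, then $v_1,\dots,v_g$ is a shorter bridge. So $h\notin\Lambda$.

By (‡), if either $v_g$ or $v_{g+1}$ is in $M\setminus B$, then $h$ is not a confounder, and the two vertices lie in one block. Hence the bridge lies either within one block of $M\setminus B$ or within $B\cup S$. Step B3 excludes the first possibility, and $B\subseteq W$ excludes the second.

Every link between $p$ and $q$ is a bridge. So $M$ does not tie $p$ and $q$. Q.E.D.

**Lemma 9:** If all tests that the Cut Algorithm generates for $G=G_1$ pass, then $G_2$ has no loose link and $G_1$ has no obstruction of the second kind.

Proof. Suppose that $G_2$ has a loose link. Apply Lemma 8 in $G_1$ to the obstruction $(p,q,W)$ of Lemma 7. Take $w=p$, and take $y=z_1$, or any $y$ if $k=0$. Since $M\supseteq W$, the triple $(p,q,M)$ is an obstruction of the first kind. By Lemma 3, the test in Step B4 fails.

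Suppose that $G_1$ has an obstruction of the second kind. Take $(p,q,W)$ and $C$ from Lemma 6, and apply Lemma 8 with $y\in C$. The closed set $W$ contains no descendant of $y$, so $W\subseteq M'\subseteq M$. In $G_1$, the set $M'$ is closed, is disjoint from $C$, and does not tie $p$ and $q$. Leads through $W$ are leads through $M'$, and $\mathrm{cl}_2(W)\subseteq\mathrm{cl}_2(M')$. So $(p,q,M')$ is an obstruction of the second kind, and the test in Step B5 fails. Q.E.D.

**Theorem 2:** Let $G_1$ and $G_2$ be directed graphs with latent and selection variables, each with cut number at most $c$. The Cut Algorithm decides their equivalence over $O$ in time $O(2^cm^4(n+e))$.

Proof. Equivalent graphs pass every test. If all tests pass, the graphs are equivalent by Lemmas 9 and 4. The running time was bounded in Section 3.2. Q.E.D.

**Corollary 1:** Equivalence over $O$ of two directed graphs, each with at most $\ell$ latent variables, is decidable in time $O(2^\ell m^4(n+e))$.

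The next theorem has an acyclic precedent in the criterion of Hu and Evans (2020), which uses sets of at most three vertices.

**Theorem 3:** Let $G_1$ and $G_2$ be directed graphs with latent and selection variables, each with knot number at most $r$. The Closure Algorithm with $k=r+3$ decides their equivalence over $O$ in time $O(m^{r+3}(n+e))$.

Proof. Equivalent graphs pass every test, so suppose that all tests pass. By Lemmas 6 and 3, neither graph has an obstruction of the second kind. We also have:

(§) If $|X|\le r+3$, then $X$ ties the same pairs of its own members in both graphs.

Indeed, suppose that $X$ ties $x,y\in X$ in $G_1$, and put $W=\mathrm{cl}_2(X)$. Then $x\sim_W y$ in $G_1$, and hence in $G_2$. By Lemma 2(i), $X$ ties $x$ and $y$ in $G_2$. The converse is symmetric.

By Lemma 4, it remains to exclude loose links. Suppose that $G_2$ has one, and take $a$, $b$, $Y$, $C_j$ and $z_j$ from Lemma 7. Fix $j$, and put $U=\mathrm{cl}_1(Y)$ and $W=U\setminus C_j$. The set $W$ is closed in $G_1$ and does not tie $a$ and $b$ there.

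By Lemma 7(i), $G_1$ has links within $U\cup S_1$ from $a$ and from $b$ to $z_j$. They end in the top block $C_j$. Stopped at their first vertices in $C_j$, they are leads through $W$. Since $(a,b,W)$ is not an obstruction of the second kind,
$$z_j\notin\mathrm{cl}_2(W).$$
In particular, $z_j$ is not a $G_2$-ancestor of any other $z_i$.

Now regard the two whole links as leads through $U$. Apply Lemma 5 in $G_1$ with $w=z_j$ and $C=C_j$. We obtain $X=\{p,q,z_j\}\cup R$ with $|X|\le r+3$ and $X\setminus\{z_j\}\subseteq W$. Each of the two tips $v$ lies in $C_j\subseteq\mathrm{cl}_1(X)$ and has $z_j\in\mathrm{Fam}_1(v)$. So in $G_1$, the set $X$ ties $z_j$ to $p$ and to $q$, but does not tie $p$ and $q$. By (§), the same is true in $G_2$.

If $\{z_j\}$ were a block of $G_2$, it would be a top block of $X$, since $z_j\notin\mathrm{cl}_2(W)$. This would contradict Lemma 2(iii). So $z_j$ lies in a feedback block $D_j$ of $G_2$.

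The blocks $D_j$ are distinct, and none contains an ancestor of another. All of them meet the loose link, so they lie in one cluster of $G_2$. At most one of them contains the last vertex of the link. For each of the others, take its last vertex $v_g$ on the link and choose a member of $\mathrm{Hid}_2(v_g)\cap\mathrm{Hid}_2(v_{g+1})$. These latent vertices are confounders, and they are distinct because the link is reduced.

So the blocks $D_j$, with at most one omitted, form a knot. There are therefore at most $r+1$ vertices $z_j$. The obstruction of Lemma 7(iii) is then among the tests that were run, which contradicts Lemma 3. Q.E.D.

**Theorem 4:** Let $G_1$ and $G_2$ be directed graphs with latent and selection variables. If $G_1$ has at most $\ell$ latent variables, then equivalence over $O$ is decidable in time $O(m^{\ell+6}(n+e))$, with no restriction on $G_2$.

Proof. Run the Cut Algorithm for $G=G_1$ only, and the Closure Algorithm with $k=\ell+6$. This takes the stated time. Suppose that all tests pass. By Lemmas 4 and 9, it remains to exclude a loose link of $G_1$ and an obstruction of the second kind in $G_2$.

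A loose link of $G_1$ between $a$ and $b$ may be taken to be reduced. It then has at most $\ell+1$ vertices, and its support $Y$ has at most $\ell+3$. So $(a,b,\mathrm{cl}_2(Y))$ is an obstruction that was tested, contrary to Lemma 3.

Let $(a,b,W)$ be an obstruction of the second kind in $G_2$, with block $C$, tips $v,v'$ and descendant $z$. Choose $w\in W$ with $z\in\mathrm{cl}_1(\{w\})$. The two leads are links of $G_2$, and by Lemma 9 they are not loose. So $G_1$ has links from $a$ to $v$ and from $b$ to $v'$ within $\mathrm{cl}_1(W\cup C)\cup S_1$.

We can choose these links to use at most $\ell+3$ vertices together. If $G_1$ has no latent vertices, each link is a single vertex. Otherwise, start with the partition of $L_1$ into singletons. For each vertex $u$ of the links in turn, merge the classes that meet $\mathrm{Hid}_1(u)$, and keep $u$ if this changes the partition. At most $\ell-1$ vertices are kept, and they generate the final partition. Together with the at most four end vertices, they contain links for both pairs.

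For each observed vertex $u$ of these links, choose $x\in W\cup C$ with $u\in\mathrm{cl}_1(\{x\})$. Let $X$ consist of $a$, $b$ and the chosen vertices that lie in $W$. Then $|X|\le\ell+5$. The set $\mathrm{cl}_2(X\cup\{v\})$ contains $X\cup C$, so it ties both pairs in $G_1$. It was tested, so by Lemma 2(i) it ties both pairs in $G_2$.

Put $W'=\mathrm{cl}_2(X\cup\{w\})\subseteq W$. By Lemma 2(i) and (iv), in $G_2$ we have $a\not\sim_{W'}b$, $a\sim_{W'}z$ and $b\sim_{W'}z$. The test $(a,b,W')$ passed, so the same holds in $G_1$. But $z\in\mathrm{cl}_1(W')\setminus W'$, which contradicts Lemma 2(ii). Q.E.D.

We turn to the lower bounds. A **choice problem** consists of disjoint nonempty sets $\Sigma_1,\dots,\Sigma_k$ of *options*, called *stages*, and a list of *traps*. A trap is a nonempty sequence $(T_1,\dots,T_t)$ of sets of options. A **solution** is a set of options that meets every stage and is disjoint from at least one set of every trap.

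From a choice problem we construct a graph $G_2$ with no selection vertices.

- There are observed vertices $a,b$ and latent vertices $f_1,\dots,f_{k-1}$. Put $f_0=a$ and $f_k=b$.
- For each $\sigma\in\Sigma_j$ there are observed vertices $x_\sigma,g_\sigma$. The edges are $x_\sigma\rightleftarrows g_\sigma$, $b\to g_\sigma$ and $f_{j-1}\to x_\sigma\leftarrow f_j$.
- For each trap $(T_1,\dots,T_t)$ there are new observed vertices $y_1,\dots,y_t$ and new latent vertices $h_1,\dots,h_{t-1}$. Put $h_0=a$ and $h_t=b$. The edges are $h_{i-1}\to y_i\leftarrow h_i$, and $y_i\to g_\sigma$ for every $\sigma\in T_i$.

Obtain $G_1$ from $G_2$ by deleting the edges $b\to x_\sigma$ for $\sigma\in\Sigma_k$.

**Lemma 10:** These two graphs are equivalent over $O$ if and only if the choice problem has no solution. Each has knot number at most $k-1$.

Proof. The feedback blocks are the pairs $\{x_\sigma,g_\sigma\}$. Only $f_1,\dots,f_{k-1}$ can serve as their confounders in a knot. This proves the second claim.

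The two graphs have the same relation $\leftrightarrow$. Because of the paths $b\to g_\sigma\to x_\sigma$, they also have the same closures. Their sets $\mathrm{Fam}$ differ only in that, for $\sigma\in\Sigma_k$, the vertex $b$ belongs to $\mathrm{Fam}_2(x_\sigma)$ and not to $\mathrm{Fam}_1(x_\sigma)$.

A link present only in $G_2$ therefore consists of vertices $x_\sigma$. It joins $b$ either to $a$ or to a member of a block $\{x_\sigma,g_\sigma\}$ that the link meets. In the second case, $g_\sigma$ alone is a link for the same pair in $G_1$. So a closed set $W$ ties the same pairs in both graphs, except possibly the pair $a,b$.

In $G_1$, the set $W$ ties $a$ and $b$ exactly when it contains all the vertices $y_i$ of some trap. In $G_2$, it ties them exactly when this holds or it contains a vertex $x_\sigma$ from every stage.

Suppose that a closed set $W$ ties $a$ and $b$ only in $G_2$. Then $\{\sigma:x_\sigma\in W\}$ is a solution, because $x_\sigma\in W$ and $\sigma\in T_i$ imply $y_i\in W$. So if there is no solution, all ties agree, and the graphs are equivalent by Lemma 1.

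Conversely, given a solution, the closure of its vertices $x_\sigma$ ties $a$ and $b$ only in $G_2$. By Lemma 2(i), the graphs are not equivalent. Q.E.D.

The **Strong Exponential Time Hypothesis** (Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas in $\nu$ variables cannot be decided in time $O((2-\delta)^\nu)$. The reductions below divide the variables into groups and list partial assignments, following Williams (2005).

**Theorem 5:** Assume the Strong Exponential Time Hypothesis, and let $0<\varepsilon<1$. The following hold even for graphs that have no selection variables and whose only cycles are disjoint cycles of two observed vertices.

(i) Equivalence over $O$ cannot be decided in time $(2-\varepsilon)^\ell(n+e)^{O(1)}$, where $\ell$ is the larger number of latent variables. The same is therefore true with the cut number in place of $\ell$.

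(ii) For each fixed $r\ge1$, equivalence over $O$ of graphs with knot number at most $r$ cannot be decided in time $O((n+e)^{r+1-\varepsilon})$.

Proof. Take a $d$-CNF formula in $\nu$ variables, with no empty or repeated clauses.

(i) Fix a constant $s\ge d$ and divide the variables into $s$ groups of size at most $\lceil\nu/s\rceil$. Make one stage for each choice of $d$ groups. Its options are the assignments to those groups that satisfy every clause whose variables lie in them. If some stage is empty, the formula is unsatisfiable. For each variable make a trap $(T_1,T_2)$, where $T_1$ holds the options that make it true and $T_2$ those that make it false.

A solution is a consistent set of partial assignments that meets every stage. So a solution exists exactly when the formula is satisfiable. The graphs of Lemma 10 have
$$\ell=\nu+\binom sd-1,\qquad n+e\le 2^{d\nu/s}\,\nu^{O(1)}.$$
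Suppose that equivalence could be decided in time $O((2-\varepsilon)^\ell(n+e)^\gamma)$, with $\gamma\ge1$. Then satisfiability could be decided in time $(2-\varepsilon)^\nu\,2^{\gamma d\nu/s}\,\nu^{O(1)}$. For each $d$, a sufficiently large $s$ makes this $O((2-\varepsilon/2)^\nu)$. This contradicts the hypothesis.

(ii) Divide the variables into $r+1$ groups of size at most $\lceil\nu/(r+1)\rceil$. The options of stage $j$ are all the assignments to group $j$. For each clause make a trap with one set for each literal, consisting of the options that make that literal false.

Any solution can be thinned to one option from each stage. Such a choice is a solution exactly when it is a satisfying assignment. The graphs of Lemma 10 have knot number at most $r$, and $n+e\le2^{\nu/(r+1)}\nu^{O(1)}$. The stated running time would therefore decide satisfiability, for every $d$, in time $2^{(1-\varepsilon/(r+1))\nu}\nu^{O(1)}$. This again contradicts the hypothesis. Q.E.D.

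Under the hypothesis, Theorems 3 and 5 place the best exponent of $n+e$ for knot number $r\ge1$ between $r+1$ and $r+4$. We have not determined its exact value.
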